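\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Open question}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{When Is the Oracle Exponent Attainable?\\ Sharp Thresholds for Fixed-Budget Gaussian Best Arm Identification with Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks what must be known before a fixed-budget best arm identification experiment for one adaptive strategy to match, on every instance, the error exponent of the Glynn--Juneja oracle. We consider a large number $K$ of Gaussian arms with known variances. The ratios between variances and between gaps are bounded, and the prior information does not single out an arm. The answer depends on pairs of instances that differ only in the best mean. For each pair, we compare the total variation distance between the two oracle allocations with twice the average share that the oracle gives to the best arm. If the distance is larger by a fixed factor for some pair, no strategy matches the oracle. If it is smaller by a fixed factor for all pairs, and the model meets two regularity conditions, an explicit elimination strategy matches it. For equal variances, this gives three thresholds, each sharp as $K\to\infty$. If the gaps lie in a known interval $[\underline\Delta,\overline\Delta]$, the threshold is $\overline\Delta/\underline\Delta-1=4K^{-1/4}$. If only a bound $\rho$ on their ratio is known, it is $\rho-1=4K^{-1/2}$. If they lie in a fixed known interval with $\overline\Delta/\underline\Delta\ge1+\sqrt2$, the best mean must be known to lie in a window, whose critical length is $4(1+\sqrt2)\underline\Delta/\sqrt K$.
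\end{abstract}

\section{Introduction}
In fixed-budget \emph{best arm identification} (BAI), a decision-maker divides $T$ observations among $K$ arms and then names the arm believed to have the highest mean \cite{ABM}. The usual benchmark is the oracle of Glynn and Juneja \cite{GJ}, which knows every mean and uses the best non-adaptive allocation. For $K\ge3$, no strategy matches its error exponent on all instances \cite{Gold}. Kato \cite{Kato} pointed out that this may become possible on a well-chosen model, and proposed the model whose gaps lie in a short interval.

We determine which models have this property when the arms are Gaussian with known variances, the variance and gap ratios are bounded, and $K$ is large. We treat models that do not single out an arm. The impossibility half of our criterion needs no further assumption. The attainability half needs two regularity conditions, which we verify in each application.

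\section{Problem Setting}
\paragraph{Experiment.}
An instance is a vector $\mu\in\mathbb R^K$ with a unique best arm $a^*(\mu)$. In each round the decision-maker allocates an arm $a\in[K]$ and observes an independent $\mathcal N(\mu_a,\sigma_a^2)$ outcome. The variances are known and satisfy $\max_a\sigma_a^2\le\kappa\min_a\sigma_a^2$. We write
\[
V=\sum_a\sigma_a^2,\qquad s_a=\sigma_a/\sqrt V,\qquad \lambda=\sum_as_a^3 .
\]
Both $s_a$ and $\lambda$ are of order $K^{-1/2}$, and both equal $K^{-1/2}$ for equal variances.

\paragraph{Strategy and probability of misidentification.}
For each budget $T$, a strategy consists of an allocation rule and a recommendation $\widehat a_T$. It may be adaptive and randomized. With $a=a^*(\mu)$, the \emph{oracle exponent} is
\[
\Gamma^*(\mu)=\max_{w}\min_{b\ne a}\frac{(\mu_a-\mu_b)^2}{2(\sigma_a^2/w_a+\sigma_b^2/w_b)},
\]
where $w$ ranges over positive probability vectors. A strategy has \emph{efficiency} $\eta>0$ on a model $\cP$ if
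\[
\liminf_{T\to\infty}-\frac1T\log\PP_\mu\big(\widehat a_T\ne a^*(\mu)\big)\ge\eta\,\Gamma^*(\mu)\qquad\text{for all }\mu\in\cP .
\]
The oracle exponent is \emph{attainable} on $\cP$ if some strategy has efficiency $1$. The \emph{price} $R(\cP)$ is the infimum of $1/\eta$ over achievable efficiencies. The limit in $T$ is always taken with $K$ fixed.

\paragraph{Prior information.}
A \emph{profile} is a pair $\xi=(x,y)\in\mathbb R^K\times\mathbb R$ whose gaps $\Delta_b=y-x_b$ are all positive. Let $m(\xi)=\min_b\Delta_b$. Let $\xi[a]$ be the instance obtained from $x$ by raising arm $a$ to $y$. Fix $\rho_0\ge1$, and let $\Omega$ be the set of profiles with $\max_b\Delta_b\le\rho_0m(\xi)$.

Prior information is a nonempty set $\cS\subset\Omega$. It defines the model
\[
\cP(\cS)=\{\xi[a]:\xi\in\cS,\ a\in[K]\}.
\]
Thus any arm may be the best one. The profiles with all gaps in $[\underline\Delta,\overline\Delta]$ give exactly the known-variance model of \cite{Kato}. Two profiles are \emph{twins} if they have the same $x$. In particular, a profile is its own twin.

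\paragraph{Notation.}
For $\xi\in\Omega$, define
\[
h=\sum_b\frac{s_b^2}{\Delta_b^2},\qquad f_b=\frac1{h\Delta_b^2},\qquad p_b=s_b^2f_b,\qquad
\omega=\Big(\sum_bs_b^2f_b^2\Big)^{1/2},\qquad\gamma=\omega\sum_ap_as_a .
\]
Then $p$ is a probability vector, $\rho_0^{-2}\le f_b\le\rho_0^2$, $1\le\omega\le\rho_0$, and $\gamma$ is of order $K^{-1/2}$.

To leading order, the oracle at $\xi[a]$ gives the share $p_b$ to each arm $b\neq a$ and the share $s_a\omega$ to arm $a$. These are the proportions of Chen et al.\ \cite{Chen}. So $\gamma$ is the share of the best arm, averaged over its identity. For equal variances, $\gamma=\|p\|_2$. We compare allocations by
\[
d(\xi,\xi')=\frac12\sum_b|p_b(\xi)-p_b(\xi')| .
\]

Constants $C,c>0$ depend only on $(\kappa,\rho_0)$ and may change from line to line. So do the constants in $O(\cdot)$ and $\asymp$, except where a sequence of models is involved. Throughout, $K$ exceeds a constant depending on $(\kappa,\rho_0)$.

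\begin{table}[h]
\centering
\caption{Attainability of the oracle exponent. The last three rows are sharp as $K\to\infty$ with a bounded variance ratio. The second and last rows assume equal variances.}
\begin{tabular}{lll}
\toprule
Prior information on the means & Answer or threshold & Source\\
\midrule
None, $K=2$ & attainable & \cite{KCG}\\
None, $K\ge3$ & not attainable & \cite{Gold}\\
Gaps in $[\underline\Delta,\rho\underline\Delta]$ & $\rho-1=4\sqrt\lambda$ & Corollary~\ref{cor:range}\\
Gap ratio at most $\rho$ & $\rho-1=4\lambda$ & Corollary~\ref{cor:ratio}\\
Fixed gap range, best mean in a window & length $\alpha^*\underline\Delta/\sqrt K$ & Corollary~\ref{cor:window}\\
\bottomrule
\end{tabular}
\end{table}

\section{An Open Question about the Oracle Exponent}
\subsection{Impossibility Theorems}
For two arms, the Neyman allocation attains $\Gamma^*$ without knowledge of the means \cite{KCG}. For many arms, Carpentier and Locatelli \cite{CL} found an unavoidable loss of order $\log K$; see also \cite{Ariu,Qin,Deg}. Goldberger \cite{Gold} proved that the unrestricted model with unit variances has price at least $1+\sum_{j=3}^K(1+\sqrt{j-1})^{-2}$. His instances have unbounded gap ratio, so the result leaves restricted models open.

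\subsection{Restricted Models}
Kato \cite{Kato} studies gaps in $[\underline\Delta,\overline\Delta]$ and proposes a non-adaptive generalized Neyman allocation. With equal variances and a common gap $\Delta$, its exponent is $\Delta^2/(4K\sigma^2)$. For large $K$ this is about half of $\Gamma^*=\Delta^2/(2\sigma^2(1+\sqrt{K-1})^2)$.

Imbens, Qin and Wager \cite{IQW} show that batched elimination does better. For equal variances, optimizing the batch sizes in their bound gives the exponent $\Delta_{\min}^2/(2\sigma^2(K+1+\sum_{j<K}1/j))$. This matches the oracle for gap ratios up to $1+(1+o(1))K^{-1/2}$. In another direction, Locatelli, Gutzeit and Carpentier \cite{LGC} show that exact knowledge of the best mean removes the $\log K$ loss, up to a constant factor.

\begin{question}[cf.\ Section~4 of \cite{Kato}]
On which models is $\Gamma^*$ attainable? In particular, how wide may $[\underline\Delta,\overline\Delta]$ be?
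\end{question}

\section{Main Results: A Criterion with Matching Constants}
For $\theta\ge0$, call two profiles \emph{$\theta$-close} if
\[
\frac1K\sum_b|x_b-x_b'|\le\frac\theta{\sqrt K}\max\{m(\xi),m(\xi')\}.
\]
This places no restriction on $y-y'$, and $0$-close profiles are twins. Define
\[
\Lambda_\theta(\cS)=\sup_{\theta\text{-close }\xi,\xi'\in\cS}\big\{d(\xi,\xi')-2\gamma(\xi)\big\},
\qquad
J(\cS)=\sup_{\text{twins }\xi,\xi'\in\cS}\frac{d(\xi,\xi')}{\gamma(\xi)} .
\]

\subsection{Lower Bound}
The first bound holds for all strategies, consistent or not. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Every nonempty $\cS\subset\Omega$ satisfies
\[
R(\cP(\cS))\ge1+\Lambda_0(\cS)-C\Big(\frac{|\Lambda_0(\cS)|}{\sqrt K}+\frac1K\Big).
\]
\end{theorem}

\subsection{The Equal-Precision Elimination Strategy}
The equal-precision elimination (EPE) strategy takes as inputs the model $\cP(\cS)$ and a target efficiency $\eta$. To match the oracle, take $\eta=1$.

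The strategy samples in blocks of $B=\lfloor\sqrt T\rfloor$ observations from one arm. If block $i$ uses arm $I_i$ and has average outcome $\bar Y_i$, put
\[
Q(\mu)=\sum_{\text{completed blocks }i}\frac{B(\bar Y_i-\mu_{I_i})^2}{\sigma_{I_i}^2}.
\]
An instance $\mu\in\cP(\cS)$ is \emph{plausible} while $Q(\mu)<2\eta T\Gamma^*(\mu)$. An arm is \emph{active} while it is the best arm of some plausible instance. This is an open, hence measurable, condition on the block averages. Since $Q$ never decreases, an inactive arm stays inactive.

\paragraph{Allocation rule.}
Let $N_a$ be the number of observations of arm $a$, and let $\tau_0=1/(2\rho_0^2)$.
\begin{enumerate}
\item \emph{Pilot.} Give blocks to each arm $a$ until $N_a\ge\tau_0s_a^2\eta T$.
\item \emph{Elimination.} While at least two arms are active, give the next block to an active arm with the smallest $N_a/\sigma_a^2$.
\end{enumerate}
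Stop early if the next block would exceed the budget. Any remaining rounds are ignored.

\paragraph{Recommendation rule.}
Recommend the active arm if there is exactly one, and arm $1$ otherwise.

\subsection{Probability of Misidentification of the EPE Strategy}
\begin{definition}[Regular models]\label{def:regular}
A sequence of sets $\cS_K\subset\Omega$, with $\kappa$ and $\rho_0$ fixed, is \emph{regular} if the following hold as $K\to\infty$.
\begin{itemize}
\item[(R1)] There is $L$ such that $\Lambda_\theta(\cS_K)\le\Lambda_0(\cS_K)+(L\theta+o(1))K^{-1/2}$ for each fixed $\theta>0$.
\item[(R2)] Fix $\theta>0$. Along any sequence of $\theta$-close pairs $(x,y),(x',y')\in\cS_K$ with $y\le y'$ and distance $d=O(K^{-1/2})$, we have $\max_b|f_b(x,y')-f_b(x,y)|\to0$.
\end{itemize}
\end{definition}

Condition (R1) says that approximate twins are not much worse than exact twins. Condition (R2) says that a small change in the allocation is not carried by a few outlying arms. It holds whenever the gap ratios tend uniformly to one. It also holds whenever $(y'-y)/m(x,y)\to0$ along the pairs in question.

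\begin{theorem}[Upper bound]\label{thm:upper}
Let $(\cS_K)$ be regular with $\Lambda_0(\cS_K)=O(K^{-1/2})$, and let $\varepsilon>0$. For all large $K$ and every
\[
0<\eta\le\big(1+\Lambda_0(\cS_K)+\varepsilon K^{-1/2}\big)^{-1},
\]
the EPE strategy with target $\eta$ has efficiency $\eta$ on $\cP(\cS_K)$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Asymptotic Optimality and the Criterion}
\begin{theorem}[Attainability criterion]\label{thm:main}
Fix $\kappa$ and $\rho_0$, and let $\cS_K\subset\Omega$ be nonempty.
\begin{enumerate}
\item[(a)] If $\liminf_KJ(\cS_K)>2$, the oracle exponent is not attainable on $\cP(\cS_K)$ for any sufficiently large $K$.
\item[(b)] If $\limsup_KJ(\cS_K)<2$ and $(\cS_K)$ is regular, the EPE strategy with $\eta=1$ attains it for all large $K$.
\item[(c)] If $J(\cS_K)$ is bounded and $(\cS_K)$ is regular, then
\[
R(\cP(\cS_K))=1+\sup_{\text{twins }\xi,\xi'\in\cS_K}\big\{d(\xi,\xi')-2\gamma(\xi)\big\}+o(K^{-1/2}).
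\]
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that $\gamma\asymp K^{-1/2}$ on $\Omega$. In case (a), $\liminf\sqrt K\Lambda_0>0$, so Theorem~\ref{thm:lower} gives $R>1$. In cases (b) and (c), $\Lambda_0=O(K^{-1/2})$. In case (b), also $\limsup\sqrt K\Lambda_0<0$, so Theorem~\ref{thm:upper} allows $\eta=1$. Part (c) combines the two theorems.
\end{proof}

\subsection{Discussion}
\paragraph{Exact attainment.}
Part (b) gives the full exponent $\Gamma^*(\mu)$ at every instance, for each large $K$. Knowing that the price tends to one would not decide this. The sign of the term of order $K^{-1/2}$ decides it, and part (c) identifies that term.

\paragraph{The oracle can be beaten.}
Under (b), the price is strictly below one. Hence $\Gamma^*$ does not bound the exponents of adaptive strategies on these models. By the next remark, this remains true for consistent strategies. In particular, the optimality of the generalized Neyman allocation does not extend to all consistent strategies, contrary to the corollary in Section~4 of \cite{Kato}. For equal variances this also follows from \cite{IQW}.

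\begin{remark}[Consistency outside the model]
Reserve $B$ observations per arm and find their empirical leader. At the end, compare this leader with the EPE recommendation, using $\lceil2\rho_0^2s_a^2\eta T\rceil$ fresh observations of each of the two arms. The resulting strategy is consistent on every instance. On $\cP(\cS)$, the comparison discards the best arm with probability at most $e^{-\eta T\Gamma^*(\mu)}$, by the first claim of Lemma~\ref{lem:oracle}. It costs $O(\eta T/K)+o(T)$ rounds, which fits in the slack of \eqref{eq:goal} below.
\end{remark}

\section{Intuition behind the Criterion and Preliminaries for the Proofs}
\subsection{A Gain and a Loss}
The oracle compares every arm with the best arm, whose own mean is estimated with error. Relative to comparisons with a known level $y$, this costs about $2\gamma$ of the budget. An adaptive strategy can avoid the cost. It discards arm $a$ once that arm is demonstrably below the level that the model and the other arms require of a best arm.

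The other arms reveal $x$, but they cannot distinguish between twins. Arm $a$ must be discarded under both twins, which takes the share $\max\{p_a(\xi),p_a(\xi')\}$. These shares add up to $1+d(\xi,\xi')$. The criterion compares the loss $d$ with the gain $2\gamma$.

\subsection{The Oracle to Second Order}
Put $r(\mu)^2=2V\Gamma^*(\mu)$.

\begin{lemma}\label{lem:oracle}
For $\xi\in\Omega$ and $a\in[K]$,
\[
r(\xi[a])\le\rho_0m(\xi),\qquad r(\xi[a])^2h(\xi)=1-2s_a\omega(\xi)+O(1/K).
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $m(\xi)=1$. Rescaling $w$ in the definition of $\Gamma^*$ gives
\[
r^{-2}=\min\Big\{\sum_bs_b^2t_b:\ t>0,\ t_a^{-1}+t_b^{-1}\le\Delta_b^2\ \text{for all }b\ne a\Big\}.
\]
Every coordinate of a feasible $t$ is at least $\rho_0^{-2}$, which proves the first claim.

With $u=1/t_a$, the problem is to minimize $s_a^2/u+\sum_{b\ne a}s_b^2/(\Delta_b^2-u)$. Let
\[
h_-=\sum_{b\ne a}s_b^2\Delta_b^{-2},\qquad g=\sum_{b\ne a}s_b^2\Delta_b^{-4}.
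\]
Since $(\Delta^2-u)^{-1}\ge\Delta^{-2}+u\Delta^{-4}$, the minimum is at least $h_-+2s_a\sqrt g$. The choice $u=s_a/\sqrt g=O(K^{-1/2})$ achieves this value up to $O(1/K)$. Finally, $h_-=h+O(1/K)$ and $\sqrt g=h\omega+O(1/K)$.
\end{proof}

\subsection{Perturbations of a Profile}
Increasing $y$ keeps a profile in $\Omega$. Define the mean gap and the relative mean absolute deviation of the gaps by
\[
\bar\Delta(\xi)=\sum_bs_b^2\Delta_b,\qquad D(\xi)=\frac1{\bar\Delta(\xi)}\sum_bs_b^2|\Delta_b-\bar\Delta(\xi)| .
\]

\begin{lemma}\label{lem:pert}
Let $\xi=(x,y)$ and $\xi'=(x',y')$ belong to $\Omega$, with $y\le y'$.
\begin{enumerate}
\item[(a)] $|\omega(\xi)-\omega(\xi')|\le Cd(\xi,\xi')$ and $|\gamma(\xi)-\gamma(\xi')|\le Cd(\xi,\xi')/\sqrt K$.
\item[(b)] Suppose the profiles are $\theta$-close with $\theta\le\sqrt K/2$, and let $\xi''=(x,y')$. Then $m(\xi)\le m(\xi'')\asymp m(\xi')$, and
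\begin{gather*}
h(\xi'')/h(\xi')=1+O(\theta/\sqrt K),\qquad d(\xi'',\xi')\le C\theta/\sqrt K,\\
|f_b(\xi'')-f_b(\xi')|\le C\theta/\sqrt K+C|x_b-x_b'|/m(\xi').
\end{gather*}
\item[(c)] Suppose they are twins, and let $\delta=\max_b|f_b(\xi)-f_b(\xi')|$. For all $v\in[y,y']$ and all $b$,
\[
f_b(x,v)\le\max\{f_b(\xi),f_b(\xi')\}+C\delta\,d(\xi,\xi').
\]
\item[(d)] Suppose they are twins, $t=y'-y$, and $\xi$ has gap ratio at most $1+\delta\le2$. Then
\[
d(\xi,\xi')=(1+O(\delta))\,D(\xi)\frac{t}{\bar\Delta(\xi)+t},
\]
and both $\gamma(\xi)$ and $\gamma(\xi')$ equal $(1+O(\delta))\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f,f'$ for $f(\xi),f(\xi')$, and $d=d(\xi,\xi')$.

(a) We have $|\omega(\xi)^2-\omega(\xi')^2|\le2\rho_0^2\sum_bs_b^2|f_b-f_b'|=4\rho_0^2d$. Now use $\omega\ge1$ and $s_a\le C/\sqrt K$.

(b) Clearly $m(\xi)\le m(\xi'')$. By closeness, the unweighted average gaps of $\xi''$ and $\xi'$ differ by at most half of the larger one. Hence all gaps of both profiles are of order $m(\xi')$. The remaining claims follow because $\Delta\mapsto\Delta^{-2}$ has derivative $O(m(\xi')^{-3})$ on that range, and $s_b^2\le C/K$.

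(c) The gap vectors of $\xi$ and $\xi'$ are proportional to $f^{-1/2}$ and $(f')^{-1/2}$. The gap vector of $(x,v)$ is a convex combination of them. So there is $w\in[0,1]$ such that
\[
f_b(x,v)=\frac{M_b}{\sum_ls_l^2M_l},\qquad M_b=\big((1-w)f_b^{-1/2}+w(f_b')^{-1/2}\big)^{-2}.
\]
The mean $M_b$ lies between $f_b$ and $f'_b$. By Taylor's theorem, $M_b\ge(1-w)f_b+wf_b'-C(f_b-f_b')^2$. The denominator is therefore at least $\max\{1-C\delta d,\rho_0^{-2}\}$, which proves the claim.

(d) Here $f_b$ and $f_b'$ are $1+O(\delta)$, which gives the claim about $\gamma$. Write $p_b(\xi')/p_b(\xi)=\ell(\Delta_b)$, where $\ell(\Delta)$ is proportional to $\Delta^2/(\Delta+t)^2$. On the range of the gaps, $\ell=1+O(\delta)$ and
\[
\ell'(\Delta)=\frac{2t\,\ell(\Delta)}{\Delta(\Delta+t)}=\beta(1+O(\delta)),\qquad\beta=\frac{2t}{\bar\Delta(\bar\Delta+t)} .
\]
Thus $\ell(\Delta_b)-\ell(\bar\Delta)=\beta(\Delta_b-\bar\Delta)(1+O(\delta))$. Averaging with the weights $p_b(\xi)=s_b^2(1+O(\delta))$ gives $1-\ell(\bar\Delta)=O(\delta\beta\bar\Delta D)$. Hence
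\[
d=\tfrac12\sum_bp_b(\xi)|\ell(\Delta_b)-1|=\tfrac12\beta\bar\Delta D\,(1+O(\delta)).\qedhere
\]
\end{proof}

\subsection{A Pathwise Bound for the EPE Strategy}
The main difficulty in the upper bound is that sample means drift during the experiment. On the rare events that determine the exponent, all of them can drift by order $m/\sqrt K$. A direct estimate of this effect is as large as the term that we want to identify. The next lemma replaces the drifting means by a single vector, at a cost of only $O(1/K)$ of the budget.

\begin{lemma}\label{lem:path}
Run the pilot and any finite number of elimination steps, without the budget cap, on an arbitrary sequence of outcomes. There are $\bar x\in\mathbb R^K$ and numbers $t_a\le2\rho_0^2$ with the following properties.
\begin{enumerate}
\item[(a)] The number of observations used is at most $\eta T\big(\sum_as_a^2t_a+C/K\big)+KB$.
\item[(b)] If $t_a>\tau_0$, there is a profile $\xi_a=(x^a,y_a)\in\cS$ such that
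\begin{equation}\label{eq:witness}
t_a(y_a-\bar x_a)^2+c\sum_{b\ne a}(x_b^a-\bar x_b)^2\le r(\xi_a[a])^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Call $N_b/(s_b^2\eta T)$ the \emph{precision} of arm $b$. Let $X_b(u)$ be the step function that equals each block average of arm $b$ on the interval of precision covered by that block. Then $\mu$ is plausible exactly when
\begin{equation}\label{eq:plausible}
\sum_b\int(X_b(u)-\mu_b)^2\,du<r(\mu)^2,
\end{equation}
where each integral runs from zero to the current precision of the arm.

Suppose arm $a$ receives a block after the pilot. Let $\tau_a\ge\tau_0$ be its precision just before its last block, and let $\xi_a[a]$ be an instance that is plausible at that moment. For every other arm, put $\tau_a=\tau_0$. At most $\eta T\sum_as_a^2\tau_a+KB$ observations are used.

\emph{Bound on $\tau_a$.} Just before the last block of $a$, some other arm $j$ is active, with a plausible instance $\xi'[j]$. By the allocation rule, its precision is at least $\tau_a$. Consider the average of $X_a-X_j$ over $[0,\tau_a]$. By \eqref{eq:plausible}, it is within $r(\mu)\sqrt{2/\tau_a}$ of $\mu_a-\mu_j$ for every plausible $\mu$. Applying this to both instances and using Lemma~\ref{lem:oracle} gives
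\[
m(\xi_a)+m(\xi')\le\rho_0\big(m(\xi_a)+m(\xi')\big)\sqrt{2/\tau_a}.
\]
So $\tau_a\le2\rho_0^2$.

\emph{Charging the drift.} Define, with $0/0=0$,
\[
\bar x_b=\frac1{\tau_0}\int_0^{\tau_0}X_b,\qquad
\phi(u)=\sum_{b:\,\tau_b\ge u}(X_b(u)-\bar x_b)^2,\qquad
q_a=\int_0^{\tau_a}\frac{(X_a-\bar x_a)^2}{\phi}.
\]
At each $u$, the integrands of the $q_a$ add up to at most one. Hence $\sum_aq_a\le2\rho_0^2$.

Fix an arm $a$ that receives a block after the pilot, and let $\mu=\xi_a[a]$. Just before the last block of $a$, each arm $b$ has precision at least $\tau_a\wedge\tau_b$. Indeed, either $b$ has received all its blocks, or it is still active and the allocation rule applies.

For $b\ne a$, let $U_b=\int_0^{\tau_a\wedge\tau_b}(X_b-\mu_b)^2$. Jensen's inequality gives $U_b\ge\tau_0(\bar x_b-\mu_b)^2$. Also,
\[
\int_0^{\tau_a\wedge\tau_b}(X_b-\bar x_b)^2\le2U_b+4\rho_0^2(\bar x_b-\mu_b)^2 .
\]
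Therefore, for a constant $c\in(0,1]$,
\[
U_b\ge c(\bar x_b-\mu_b)^2+c\int_0^{\tau_a\wedge\tau_b}(X_b-\bar x_b)^2 .
\]
For arm $a$ itself, put $g=y_a-\bar x_a$ and $\Phi=\int_0^{\tau_a}\phi$. The Cauchy--Schwarz inequality gives $|\int_0^{\tau_a}(X_a-\bar x_a)|\le\sqrt{q_a\Phi}$. So
\[
\int_0^{\tau_a}(X_a-y_a)^2\ge\tau_ag^2-2|g|\sqrt{q_a\Phi}+\int_0^{\tau_a}(X_a-\bar x_a)^2 .
\]
Add these bounds, and note that $\Phi=\sum_b\int_0^{\tau_a\wedge\tau_b}(X_b-\bar x_b)^2$. By \eqref{eq:plausible},
\begin{align*}
r(\mu)^2&\ge\tau_ag^2-2|g|\sqrt{q_a\Phi}+c\Phi+c\sum_{b\ne a}(\bar x_b-\mu_b)^2\\
&\ge(\tau_a-q_a/c)g^2+c\sum_{b\ne a}(\bar x_b-\mu_b)^2 .
\end{align*}
Set $t_a=\tau_a-q_a/c$ for all arms. If $t_a>\tau_0$, then arm $a$ received a block after the pilot, so (b) holds. Part (a) follows from $\sum_as_a^2q_a\le C/K$.
\end{proof}

\section{Thresholds for Three Kinds of Prior Information}
In this section $\varepsilon\in(0,1)$ and $\kappa$ are fixed, and each statement holds for all sufficiently large $K$. The proofs are in Appendix~\ref{app:cor}. The first model is that of \cite{Kato}.

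\begin{corollary}[Known range of gaps]\label{cor:range}
Consider all instances with gaps in $[\underline\Delta,\rho\underline\Delta]$. The oracle exponent is attainable if $\rho-1\le(1-\varepsilon)4\sqrt\lambda$. It is not attainable if $\rho-1\ge(1+\varepsilon)4\sqrt\lambda$.
\end{corollary}

If nothing bounds the best mean from above, much less variation among the gaps is tolerated.

\begin{corollary}[No upper bound on the best mean]\label{cor:ratio}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cS_K$ be closed under increasing $y$, with gap ratios tending uniformly to one. The oracle exponent is attainable if $\sup_{\cS_K}D\le(1-\varepsilon)2\lambda$. It is not attainable if $\sup_{\cS_K}D\ge(1+\varepsilon)2\lambda$.
\item[(b)] Consider all instances with gap ratio at most $\rho$. The oracle exponent is attainable if $\rho-1\le(1-\varepsilon)4\lambda$. It is not attainable if $\rho-1\ge(1+\varepsilon)4\lambda$.
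\end{enumerate}
\end{corollary}

Increasing $y$ does not increase $D$. So, up to the factor $1\pm\varepsilon$, the condition $D\le2\lambda$ describes the largest attainable model of the kind in (a).

Nearly equal gaps are not needed if one number, the best mean, is known approximately.

\begin{corollary}[Best mean known approximately]\label{cor:window}
Assume equal variances and fix $\rho>1$. Consider all instances with gaps in $[\underline\Delta,\rho\underline\Delta]$ whose best mean lies in a given closed interval of length $\alpha\underline\Delta/\sqrt K$. Put
\[
k=\min\{\rho,1+\sqrt2\},\qquad\alpha^*=\frac{2(k^2+1)}{k-1}.
\]
The oracle exponent is attainable if $\alpha\le(1-\varepsilon)\alpha^*$. It is not attainable if $\alpha\ge(1+\varepsilon)\alpha^*$. For every fixed $\rho\ge1+\sqrt2$, we have $\alpha^*=4(1+\sqrt2)$.
\end{corollary}

\section{Conclusion}
For regular Gaussian models with many arms, known variances, and bounded variance and gap ratios, attainability of the oracle exponent is decided by comparing $J$ with $2$. The boundary case $J\to2$ is not settled here, and we have not made the required size of $K$ explicit.

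Two extensions remain open. One is the exact threshold for a fixed small number of arms. The other is a criterion for models that violate (R2), where a few outlying arms carry the change in the allocation.

\begin{thebibliography}{99}
\bibitem{Ariu} K. Ariu, M. Kato, J. Komiyama, K. McAlinn and C. Qin. Policy choice and best arm identification: Asymptotic analysis of exploration sampling. arXiv:2109.08229, 2021.
\bibitem{ABM} J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. \emph{COLT}, 2010.
\bibitem{CL} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}, 2016.
\bibitem{Chen} C.-H. Chen, J. Lin, E. Y\"ucesan and S. E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. \emph{Discrete Event Dynamic Systems}, 10:251--270, 2000.
\bibitem{Deg} R. Degenne. On the existence of a complexity in fixed budget bandit identification. \emph{COLT}, 2023.
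\bibitem{GK} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{GJ} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{Gold} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
\bibitem{IQW} G. Imbens, C. Qin and S. Wager. Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329, 2025.
\bibitem{Kato} M. Kato. Worst-case optimal multi-armed Gaussian best arm identification with a fixed budget. arXiv:2310.19788, 2023.
\bibitem{Kato2} M. Kato. Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317, 2024.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17(1):1--42, 2016.
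\bibitem{KK} M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.
\bibitem{KJH} J. Komiyama, K. Jang and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
\bibitem{KTH} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem{Lal} A. Lalitha, K. Kalantari, Y. Ma, A. Deoras and B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. \emph{UAI}, 2023.
\bibitem{LW} Z. Li and Y. Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
\bibitem{LGC} A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. \emph{ICML}, 2016.
\bibitem{Pau} E. Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. \emph{Annals of Mathematical Statistics}, 35:174--180, 1964.
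\bibitem{Qin} C. Qin. Open problem: Optimal best arm identification with fixed-budget. \emph{COLT}, 2022.
\bibitem{Sht} Y. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.
\bibitem{Adv} What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice. arXiv:2612.46213.
\end{thebibliography}

\appendix
\section{Related Work}
\paragraph{Optimal strategies for fixed-budget BAI.}
General variational bounds on worst-case normalized exponents are given in \cite{KTH,Deg}. A strategy that is optimal up to a constant factor appears in \cite{KJH}, and a further converse in \cite{KK}. Kato \cite{Kato2} studies small gaps with estimated variances. Li and Wan \cite{LW} show that tracking the oracle allocation can force a zero exponent. The preprint \cite{Adv} finds the exact value against the oracle for three arms. It also studies advice about the identity of the best arm, which our models exclude.

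\paragraph{Origins of the tools.}
The lower bound uses the change of measure of \cite{KCG}, with alternatives that raise one arm at a time, as in \cite{CL,Deg,Gold}. The sum of coordinatewise maxima is the Shtarkov sum of universal coding \cite{Sht}. The EPE strategy combines elimination \cite{Pau}, likelihood-based rejection of alternatives \cite{GK}, sampling in proportion to variances \cite{Lal}, and statistics accumulated over batches \cite{KTH}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following inequality (Lemma~1 of \cite{KCG}). For any strategy, any mean vectors $x,\mu$, and any event $\mathcal E$ determined by the experiment,
\[
\sum_b\E_x[N_b]\frac{(x_b-\mu_b)^2}{2\sigma_b^2}\ge\mathrm{kl}\big(\PP_x(\mathcal E),\PP_\mu(\mathcal E)\big)\ge\PP_x(\mathcal E)\log\frac1{\PP_\mu(\mathcal E)}-\log2 .
\]
Here $\mathrm{kl}$ is the Bernoulli relative entropy. The vector $x$ need not belong to the model.

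Suppose a strategy has efficiency $\eta$ on $\cP(\cS)$. Take twins $\xi,\xi'\in\cS$ with common vector $x$, and write $d=d(\xi,\xi')$. For each $a$, let $\xi_a=(x,y_a)$ be the twin with the larger $p_a$. Put
\[
u_a=\frac{2\sigma_a^2\Gamma^*(\xi_a[a])}{(y_a-x_a)^2}=p_a(\xi_a)\big(1-2s_a\omega(\xi_a)+O(1/K)\big),
\]
where the second equality is Lemma~\ref{lem:oracle}.

Apply the inequality with $\mu=\xi_a[a]$ and $\mathcal E=\{\widehat a_T\ne a\}$. As $T\to\infty$, it gives
\[
\E_x[N_a]/T\ge\eta u_a\PP_x(\widehat a_T\ne a)-o(1).
\]
Sum over $a$ and use $\sum_a\PP_x(\widehat a_T=a)=1$. This yields $1/\eta\ge\sum_au_a-\max_au_a$.

Now $\max_au_a\le C/K$. The numbers $p_a(\xi_a)-p_a(\xi)$ are nonnegative and add up to $d$. By Lemma~\ref{lem:pert}(a), $\omega(\xi_a)\le\omega(\xi)+Cd$. Therefore
\[
1/\eta\ge1+d-2\gamma(\xi)-Cd/\sqrt K-C/K .
\]
Since $d\le|d-2\gamma(\xi)|+C/\sqrt K$, the theorem follows by letting $d-2\gamma(\xi)$ approach $\Lambda_0(\cS)$.\qed

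\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first show that, for all large $K$, the numbers in Lemma~\ref{lem:path} always satisfy
\begin{equation}\label{eq:goal}
\sum_as_a^2t_a+C/K\le1+\Lambda_0+\frac{\varepsilon}{2\sqrt K}.
\end{equation}
Fix a small $\theta\in(0,1)$. In Steps 1--4, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. They may depend on $\theta$ and on the sequence $(\cS_K)$, but they are uniform over outcomes, arms, $T$ and $\eta$. The constants $C,c$ do not depend on $\theta$.

\paragraph{Step 1: The profiles $\xi_a$ are close to one another.}
Let $A=\{a:t_a>\tau_0\}$. If $A$ is empty, \eqref{eq:goal} holds because $\tau_0\le1/2$ and $\Lambda_0\ge-C/\sqrt K$. So assume $A$ is nonempty. For $a\in A$, put
\[
m_a=m(\xi_a),\qquad e_a=\frac1{m_a}\Big(\sum_{b\ne a}(x_b^a-\bar x_b)^2\Big)^{1/2}.
\]
By \eqref{eq:witness} and Lemma~\ref{lem:oracle}, $e_a\le C$ and $|y_a-\bar x_a|\le Cm_a$. Hence $|x_a^a-\bar x_a|\le Cm_a$, and
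\begin{equation}\label{eq:norms}
\|x^a-\bar x\|_2\le Cm_a,\qquad\frac1K\|x^a-\bar x\|_1\le\Big(\frac{e_a}{\sqrt K}+\frac CK\Big)m_a .
\end{equation}
For $a,j\in A$, the profiles $\xi_a$ and $\xi_j$ are therefore $(e_a+e_j+C/\sqrt K)$-close, and in particular $C$-close. Condition (R1) and $\Lambda_0=O(K^{-1/2})$ give
\begin{equation}\label{eq:tv}
d(\xi_a,\xi_j)=O(K^{-1/2}).
\end{equation}
Condition (R2) then gives
\begin{equation}\label{eq:unif}
\max_b|f_b(x^j,y_a)-f_b(\xi_j)|=o(1)\qquad\text{whenever }y_j\le y_a .
\end{equation}
This is uniform because (R2) holds along every sequence of such pairs.

\paragraph{Step 2: A bound for one arm.}
Let $a,j\in A$ with $y_j\le y_a$, and put $G=y_a-x_a^j$. By Lemma~\ref{lem:pert}(b), $G\ge m_j$ and $G\asymp m_a$. Insert
\[
(y_a-\bar x_a)^2\ge G^2-2G|x_a^j-\bar x_a|
\]
into \eqref{eq:witness}, divide by $G^2$, and use $0<t_a\le2\rho_0^2$. This gives
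\[
t_a\le\frac{r(\xi_a[a])^2}{G^2}-ce_a^2+C\frac{|x_a^j-\bar x_a|}{m_j}.
\]
Expand $r^2$ by Lemma~\ref{lem:oracle}. Replace $h(\xi_a)$ by $h(x^j,y_a)$ using Lemma~\ref{lem:pert}(b). Replace $\omega(\xi_a)$ by $\omega(\xi_j)$ using Lemma~\ref{lem:pert}(a) and \eqref{eq:tv}. The result is
\begin{equation}\label{eq:arm}
t_a\le f_a(x^j,y_a)\big(1-2s_a\omega(\xi_j)\big)-ce_a^2+C\frac{e_a+e_j}{\sqrt K}+C\frac{|x_a^j-\bar x_a|}{m_j}+O(1/K).
\end{equation}

\paragraph{Step 3: Reduction to one pair.}
Let $i$ minimize $y_a$ over $A$, and let $A_\theta=\{a\in A:e_a\le\theta\}$. Let $j$ and $k$ minimize and maximize $y_a$ over $A_\theta$. If $A_\theta$ is empty, take $j=k=i$. For every arm, define
\[
F_a=\max\{f_a(\xi_j),f_a(x^j,y_k)\}\big(1-2s_a\omega(\xi_j)\big).
\]
We claim that
\begin{equation}\label{eq:excess}
\sum_as_a^2(t_a-F_a)_+\le(C\theta+o(1))K^{-1/2}.
\end{equation}

\emph{Arms outside $A$.} For large $K$, we have $t_a\le\tau_0=\rho_0^{-2}/2\le F_a$.

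\emph{Arms in $A_\theta$.} Here $y_j\le y_a\le y_k$. By \eqref{eq:tv} and Lemma~\ref{lem:pert}(b), the twins $\xi_j$ and $(x^j,y_k)$ are at distance $O(K^{-1/2})$. Lemma~\ref{lem:pert}(c) and \eqref{eq:unif} then give
\[
f_a(x^j,y_a)\le\max\{f_a(\xi_j),f_a(x^j,y_k)\}+o(K^{-1/2}).
\]
Since $e_a,e_j\le\theta$, inequality \eqref{eq:arm} yields
\[
t_a-F_a\le(C\theta+o(1))K^{-1/2}+C|x_a^j-\bar x_a|/m_j .
\]
By the second part of \eqref{eq:norms}, these arms contribute at most $(C\theta+o(1))K^{-1/2}$ to \eqref{eq:excess}.

\emph{Arms in $A\setminus A_\theta$.} Apply \eqref{eq:arm} with $i$ in place of $j$:
\[
t_a\le f_a(x^i,y_a)-c\theta^2+C|x_a^i-\bar x_a|/m_i+o(1).
\]
Two applications of \eqref{eq:unif} give $f_a(x^i,y_a)=f_a(x^i,y_j)+o(1)$. Lemma~\ref{lem:pert}(b) gives
\[
f_a(x^i,y_j)\le f_a(\xi_j)+C|x_a^i-x_a^j|/m_j+o(1).
\]
Since $f_a(\xi_j)\le F_a+o(1)$, we obtain
\[
t_a-F_a\le-c\theta^2+o(1)+z_a,\qquad z_a=C\frac{|x_a^i-\bar x_a|}{m_i}+C\frac{|x_a^i-x_a^j|}{m_j}.
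\]
Lemma~\ref{lem:pert}(b) also gives $m_i\le Cm_j$, so $\sum_az_a^2\le C$ by \eqref{eq:norms}. For large $K$, at most $C\theta^{-4}$ of these arms can have $t_a>F_a$. Each contributes at most $C/K$. This proves \eqref{eq:excess}.

\paragraph{Step 4: Summation.}
For large $K$, the profiles $\xi_j$ and $\xi_k$ are $3\theta$-close. This is trivial if $j=k$, and follows from Step~1 otherwise. By Lemma~\ref{lem:pert}(b),
\begin{align*}
\sum_as_a^2F_a&\le1+d\big(\xi_j,(x^j,y_k)\big)-2\gamma(\xi_j)\\
&\le1+d(\xi_j,\xi_k)-2\gamma(\xi_j)+C\theta/\sqrt K\ \le\ 1+\Lambda_{3\theta}+C\theta/\sqrt K .
\end{align*}
Together with \eqref{eq:excess} and (R1), this gives
\[
\sum_as_a^2t_a\le1+\Lambda_0+\big((3L+C)\theta+o(1)\big)K^{-1/2}.
\]
Choosing $\theta$ small proves \eqref{eq:goal}.

\paragraph{Step 5: The probability of misidentification.}
Fix a large $K$ and let $T\to\infty$. By \eqref{eq:goal} and the choice of $\eta$, the bound in Lemma~\ref{lem:path}(a) is below $T$ for all large $T$, whatever the outcomes. So the budget cap never binds, and the strategy stops with at most one active arm.

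If the true instance $\mu\in\cP(\cS)$ is still plausible at that time, its best arm is recommended. Under $\mu$, each standardized block error $\sqrt B(\bar Y_i-\mu_{I_i})/\sigma_{I_i}$ is standard normal given the past. Append independent standard normals after stopping, up to a total of $M=\lfloor T/B\rfloor$ terms. The final value of $Q(\mu)$ is then at most a $\chi^2_M$ variable. For every $u\in(0,1)$, Markov's inequality gives
\[
\PP_\mu\big(\widehat a_T\ne a^*(\mu)\big)\le\PP\big(\chi_M^2\ge2\eta T\Gamma^*(\mu)\big)\le(1-u)^{-M/2}e^{-u\eta T\Gamma^*(\mu)} .
\]
Since $M/T\to0$, letting $T\to\infty$ and then $u\to1$ completes the proof.\qed

\section{Proofs of the Corollaries}\label{app:cor}
By rescaling the outcomes, take $\underline\Delta=1$. The models indexed by $\rho$ or $\alpha$ grow with that parameter, so it suffices to treat the two boundary values in each statement. We check regularity, compute $J$, and apply Theorem~\ref{thm:main}. When the gap ratios tend to one, we take $\rho_0=2$.

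\begin{proof}[Proof of Corollary~\ref{cor:range}]
Let $\cS_K$ consist of the profiles with gaps in $[1,\rho]$, where $\zeta=\rho-1=(1\pm\varepsilon)4\sqrt\lambda$. Since $\zeta\to0$, condition (R2) holds.

For (R1), take a $\theta$-close pair and label it so that $t=y'-y\ge0$. First suppose $t\le\zeta$, and put
\[
\tilde x_b=\max\{x_b,\ y'-\rho\}.
\]
Then $(\tilde x,y)$ and $(\tilde x,y')$ are twins in $\cS_K$, and $\tilde x_b$ lies between $x_b$ and $x'_b$. By Lemma~\ref{lem:pert}(a,b), replacing the pair by these twins changes $d$ and both values of $\gamma$ by at most $C\theta/\sqrt K$.

Next suppose $t>\zeta$. Then $x_b'-x_b\ge(\Delta_b-1)+(\rho-\Delta_b')$. So each profile is $C\theta$-close to a profile with the same $y$ and equal gaps. All profiles with equal gaps have $p_b=s_b^2$, so $d\le C\theta/\sqrt K$. As each profile is its own twin, (R1) holds in this case too.

Now consider twins with $t=y'-y\ge0$. The lower twin has gaps in $[1,\rho-t]$, so their mean absolute deviation is at most $(\zeta-t)/2$. By Lemma~\ref{lem:pert}(d),
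\[
d\le(1+o(1))\,t(\zeta-t)/2\le(1+o(1))\,\zeta^2/8 .
\]
For asymptotic equality, take $t=\zeta/2$. Split the arms into two groups, each of $s^2$-mass $1/2+O(1/K)$, and give them the gaps $1$ and $1+\zeta/2$. Hence $J=(1+o(1))\zeta^2/(8\lambda)\to2(1\pm\varepsilon)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
(a) Condition (R2) holds because the gap ratios tend to one. For a $\theta$-close pair with $y\le y'$, the profile $(x,y')$ belongs to $\cS_K$ and is a twin of $(x,y)$. Replacing $(x',y')$ by it proves (R1), by Lemma~\ref{lem:pert}(a,b). Lemma~\ref{lem:pert}(d), with the supremum taken over $t\ge0$, gives
\[
J=(1+o(1))\sup_{\cS_K}D/\lambda .
\]

(b) Apply (a) to the profiles with gap ratio at most $\rho=1+(1\pm\varepsilon)4\lambda$, with $\varepsilon/2$ in place of $\varepsilon$. They satisfy $D\le(\rho-1)/2$. Two groups of nearly equal mass with gaps $1$ and $\rho$ give asymptotic equality.
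\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Take $\rho_0=\rho$ and $\alpha=(1\pm\varepsilon)\alpha^*$. Any two profiles have $t=|y'-y|\le\alpha/\sqrt K$. This gives (R2). For large $K$ it also gives $t\le\rho-1$, so the construction of $\tilde x$ above proves (R1).

For a profile $\xi=(x,y)$, let $Z$ take the value $1/\Delta_b$ with probability $p_b$. Differentiating in $y$ gives
\[
p_b(x,y+t)=p_b\big(1-2t(\Delta_b^{-1}-\E Z)+O(t^2)\big).
\]
Also $1/h=\E Z^{-2}$ and $\omega^2=\E Z^2/h$. With equal variances, therefore,
\[
d\big(\xi,(x,y+t)\big)=t\,\E|Z-\E Z|+O(1/K),\qquad\gamma(\xi)=\sqrt{\E Z^2\,\E Z^{-2}/K}.
\]
The two twins have the same $\gamma$ up to $O(1/K)$. It remains to minimize
\[
W=\frac{\sqrt{\E Z^2\,\E Z^{-2}}}{\E|Z-\E Z|}
\]
over nondegenerate laws on $[1/\rho,1]$.

Replace $Z$ by its conditional expectation given whether $Z>\E Z$. This preserves the denominator and, by Jensen's inequality, does not increase the numerator. So we may assume that $Z$ takes two values $z\le1$ and $z/l$, with $1<l\le\rho$. Let $\nu\le1/4$ be the product of their probabilities. Then
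\[
W=\frac{\sqrt{1+\nu(l-1/l)^2}}{2\nu z(1-1/l)}\ge\frac{l^2+1}{l-1},
\]
because the middle expression decreases in $\nu$ and in $z$. The right side is minimized over $(1,\rho]$ at $l=k$, where it equals $\alpha^*/2$.

This value is approached within the model. Take $y$ at the bottom of the window and $t=\alpha/\sqrt K$. Give the gap $1$ to $\lfloor K/(1+k^2)\rfloor$ arms and the gap $k-t$ to the others. Hence $J\to2\alpha/\alpha^*=2(1\pm\varepsilon)$.
\end{proof}

\end{document}
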